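# A sharp bound on the speed-up from relaxation in the customized proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed customized proximal point algorithm of Cai, Gu, He and Yuan solves linearly constrained separable convex programs. In their experiments, the number of iterations is almost inversely proportional to the relaxation factor $\gamma$. We ask how large the gain can be on one and the same problem. Let $N_\gamma(\varepsilon)$ be the number of iterations needed to reach relative accuracy $\varepsilon$ from all starting points in a ball around a solution. Let $\gamma_0\in(0,2)$, $\gamma\in(0,2]\setminus\{\gamma_0\}$ and $\varepsilon\le 1/4$. On every problem with a saddle point and solvable subproblems, we prove

$$N_{\gamma_0}(2\varepsilon)\le C\gamma\Big(1+\frac{\log(1/\varepsilon)}{\log(4/|\gamma-\gamma_0|)}\Big)N_\gamma(\varepsilon),$$

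where $C$ depends only on $\gamma_0$. Up to the constant, the bound is attained by smooth strongly convex problems of growing dimension on which both counts are arbitrarily large. On these problems the linear rate for $\gamma$ stays away from one while the rate for $\gamma_0$ tends to one, however close the two factors are. We also show that factors in $[0,2]$ chosen with hindsight gain at most $O(\log(1/\varepsilon))$ in the same sense, and never improve a power rate.

**Keywords:** Proximal point algorithm, alternating direction method, over-relaxation, iteration complexity, linear convergence rate

## 1 Introduction

Relaxation is one of the cheapest modifications of the proximal point algorithm (PPA) [10] and of the alternating direction method (ADM) [8]. Consider the convex program

$$\min\{F(x)+G(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $F,G$ are convex functions, $\mathcal X,\mathcal Y$ are closed convex sets and $b\in\mathbb R^m$. Cai, Gu, He and Yuan [5] derived a customized PPA for (1.1), which is ADM with its updates reordered, and relaxed it with a factor $\gamma$. Their ergodic error bound is proportional to $1/\gamma$, and their experiments follow the same law: one image restoration problem takes 74, 50 and 42 iterations for $\gamma=1$, $1.5$ and $1.8$. They regard the bound as support for the preference for over-relaxation expressed in [3].

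Comparing two upper bounds, however, does not compare two algorithms on a given problem. This leads to our question: *on a fixed problem, how much faster can one relaxation factor be than another?* To exclude lucky starting points, we take the worst case over a ball of starting points. The problem and the penalty parameter are kept fixed.

Most of the literature studies the worst case over a class of problems, where different factors may have different worst problems; see [7, 11, 14, 21]. On a fixed problem, precise comparisons are available when the iteration is linear. This covers quadratic programs and subspaces [1, 2, 9, 12], and the final phase of nondegenerate partly smooth problems [13]. For a general problem one can pass through an error bound, which is necessary [15] and sufficient [4] for linear convergence. That route loses a square: if one factor halves the error in $N$ iterations, it shows that another does so in $O(N^2)$ iterations. We are not aware of a sharp comparison for general convex programs.

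Our results are as follows. The count $N_\gamma(\varepsilon)$ is defined in (2.7), and $\delta=|\gamma-\gamma_0|$.

1). The ratio $N_{\gamma_0}(2\varepsilon)/N_\gamma(\varepsilon)$ is at most of order $\gamma\,(1+\log(1/\varepsilon)/\log(4/\delta))$, with a constant depending only on $\gamma_0$ (Theorem 4.1). No error bound or smoothness is assumed. Variable factors in $[0,2]$ gain at most a logarithm (Theorem 4.2).

2). This order is attained on arbitrarily slow problems (Corollary 5.5). In contrast, for equality-constrained quadratic programs with $N_\gamma(\varepsilon)\gg\log(1/\varepsilon)$ and $\gamma>\gamma_0$, the ratio is at most about $\gamma/\gamma_0$ (Proposition 4.3).

3). For any two distinct factors in $(0,2)$, either one can have an arbitrarily better linear rate than the other, if the dimension may grow (Corollary 5.6). For example, $\gamma=1.001$ can be a million times faster than ADM, and $\gamma=0.5$ can be a million times faster than $\gamma=1.5$.

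Section 2 recalls the algorithm and fixes the measure of complexity. Section 3 compares two runs from a common starting point. The upper bounds are proved in Section 4 and their sharpness in Section 5. Section 6 concludes.

## 2 Preliminaries

In this section, we write the algorithm of [5] as a fixed-point iteration and define the quantities to be compared. We assume throughout that the Lagrangian of (1.1) has a saddle point, and that the subproblems below have solutions for every input.

> **Algorithm 1: The relaxed customized PPA of [5]**
>
> Let $\beta>0$. Given $v^k=(y^k,\lambda^k)$, compute
>
> $$\begin{cases}\tilde x^k\in\arg\min\{F(x)-(\lambda^k)^TAx+\frac\beta2\|Ax+By^k-b\|^2\mid x\in\mathcal X\},\\ \tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+By^k-b),\\ \tilde y^k\in\arg\min\{G(y)-(\tilde\lambda^k)^TBy+\frac\beta2\|A\tilde x^k+By-b\|^2\mid y\in\mathcal Y\},\end{cases}$$
>
> and set $v^{k+1}=v^k-\gamma_k(v^k-\tilde v^k)$, where $\tilde v^k=(\tilde y^k,\tilde\lambda^k)$.

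We allow $\gamma_k\in[0,2]$. The analysis in [5] uses the seminorm

$$\|v\|_M=\|z(v)\|,\qquad z(v):=(\lambda-\beta By)/\sqrt\beta\in\mathbb R^m .$$

Let $Z$ be the image under $z(\cdot)$ of the $(y,\lambda)$-parts of the saddle points. The next two lemmas are standard; see [5, 7, 8].

**Lemma 2.1.** *There is a map $V:\mathbb R^m\to\mathbb R^m$ with zero set $Z$ such that $z^k=z(v^k)$ satisfies*

$$z^{k+1}=z^k-\gamma_kVz^k,\tag{2.1}$$

*and*

$$\langle Vz-Vz',z-z'\rangle\ge\|Vz-Vz'\|^2,\quad\forall z,z'.\tag{2.2}$$

*Proof.* The three updates depend on $v^k$ only through $z^k$, and they determine $A\tilde x^k$, $\tilde\lambda^k$ and $B\tilde y^k$ uniquely. Hence $Vz^k:=z^k-z(\tilde v^k)$ is well defined, and (2.1) holds.

Add the variational inequalities [5, (4.3)] for two inputs, each tested at the output of the other. Monotonicity gives

$$\langle (z-Vz)-(z'-Vz'),Vz-Vz'\rangle\ge0,$$

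which is (2.2). If $Vz^k=0$, the same variational inequality shows that the output is a saddle point, so $z^k\in Z$. Conversely, [5, Lemma 4.1] shows that $V$ vanishes on $Z$. □

By (2.2), the map $R:=I-2V$ is nonexpansive. Hence so is

$$T_\gamma:=I-\gamma V=(1-\tfrac\gamma2)I+\tfrac\gamma2R,\qquad\gamma\in[0,2].$$

Write $d(z)=\operatorname{dist}(z,Z)$. Then (2.2) also gives $\|Vz\|\le d(z)$.

**Lemma 2.2.** *Along (2.1), for every $z^*\in Z$,*

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\gamma_k(2-\gamma_k)\|Vz^k\|^2,\tag{2.3}$$

$$(2-\gamma_k)\|Vz^{k+1}-Vz^k\|^2\le\gamma_k\big(\|Vz^k\|^2-\|Vz^{k+1}\|^2\big).\tag{2.4}$$

*In particular, $d(z^k)$ and $\|Vz^k\|$ are nonincreasing. If $\gamma_k\equiv\gamma\in(0,2)$, then*

$$\|Vz^{k+n}\|^2\le\frac{d(z^k)^2}{\gamma(2-\gamma)n},\qquad n\ge1.\tag{2.5}$$

*Proof.* Expand the squares and apply (2.2) to $(z^k,z^*)$ and to $(z^{k+1},z^k)$. Summing (2.3) then gives (2.5). □

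An *instance* consists of a problem (1.1), a parameter $\beta$, and a closed ball $\mathcal B\subset\mathbb R^m$ of radius $r>0$ centered at a point of $Z$. By (2.3), runs that start in $\mathcal B$ stay there. Define

$$E_\gamma(n)=\frac1r\max_{z\in\mathcal B}d(T_\gamma^nz),\qquad E_*(n)=\frac1r\max_{z^0\in\mathcal B}\ \min_{(\gamma_k)\in[0,2]^n}d(z^n),\tag{2.6}$$

and

$$N_\gamma(\varepsilon)=\min\{n\mid E_\gamma(n)\le\varepsilon\},\qquad N_*(\varepsilon)=\min\{n\mid E_*(n)\le\varepsilon\},\tag{2.7}$$

with $\min\emptyset=\infty$. In $E_*$ the factors are chosen with hindsight for each starting point. Thus $E_*$ is a lower bound for every adaptive or random rule with values in $[0,2]$.

We also use the Chernoff and Hoeffding bounds. If $X$ is binomial with $j$ trials and mean $\mu$, then for $s>0$,

$$\mathbb P(X\le\mu-s)\le e^{-s^2/(2\mu)},\qquad\mathbb P(|X-\mu|\ge s)\le2e^{-2s^2/j}.\tag{2.8}$$

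## 3 Comparison of two runs

In this section, we show that two runs from the same point stay close when they are compared at equal values of $\sum_k\gamma_k$. In Sections 3 and 4, the baseline factor $\gamma_0\in(0,2)$ is fixed, and $C$ denotes constants that depend only on $\gamma_0$. To keep the notation apart, the factors of a variable run are written $\gamma_1,\gamma_2,\dots$ from now on.

The first lemma is a version of Chernoff's $\sqrt n$-lemma [6]. It is known for nonlinear maps [16] and variable steps [20], and we include the short proof.

**Lemma 3.1.** *Let $z^N$ be obtained from $z$ by $N$ steps with factors in $[0,2]$ whose sum is $t$. Then, for $l=\lceil t/\gamma_0\rceil$,*

$$\|T_{\gamma_0}^lz-z^N\|\le8\sqrt{t+1}\,\|Vz\|.$$

*Proof.* Let $X_k$ be a sum of independent Bernoulli variables with means $\gamma_1/2,\dots,\gamma_k/2$. We claim that

$$\|z^k-R^nz\|\le2\|Vz\|\,\mathbb E|X_k-n|,\qquad k,n\ge0.$$

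For $k=0$ this follows from $\|z-Rz\|=2\|Vz\|$. For $n=0$ it follows from $\|Vz^k\|\le\|Vz\|$. For $k,n\ge1$ we have

$$\|z^k-R^nz\|\le(1-\tfrac{\gamma_k}2)\|z^{k-1}-R^nz\|+\tfrac{\gamma_k}2\|z^{k-1}-R^{n-1}z\|.$$

The quantity $\mathbb E|X_k-n|$ satisfies this recursion with equality, so the claim follows by induction.

Apply the claim to both runs, with $n$ an integer nearest to $t/2$. In each case the mean of the Bernoulli sum is within $3/2$ of $n$, and its variance is at most $t/2+1$. The distance between the two runs is therefore at most $4\|Vz\|\sqrt{t/2+13/4}$. □

Lemma 3.1 does not improve when the two factors are close. The next lemma does. Its proof compares piecewise linear interpolants, as is customary in the error analysis of evolution equations [18].

**Lemma 3.2.** *Let $\gamma\in(0,2]$, $\delta=|\gamma-\gamma_0|>0$ and $N\ge1$. There is an integer $l\le\lceil2\gamma N/\gamma_0\rceil$ such that*

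$$\|T_{\gamma_0}^lz-T_\gamma^Nz\|\le C\delta^{1/4}\sqrt{\gamma N+1}\,\|Vz\|.$$

*Proof.* If $\delta>\frac12\min\{\gamma_0,2-\gamma_0\}$, use Lemma 3.1. Otherwise $\delta<1$ and $\gamma_0/2\le\gamma\le1+\gamma_0/2$. In particular, $N\le2\gamma N/\gamma_0$. Put $u^k=T_{\gamma_0}^kz$, $z^k=T_\gamma^kz$ and $g=\|Vz\|$.

Suppose first that $N\le1/\delta$. Since

$$\|u^{k+1}-z^{k+1}\|\le\|u^k-z^k\|+\delta g,$$

we have $\|u^N-z^N\|\le N\delta g\le\sqrt{\delta N}\,g$. So $l=N$ works.

Now let $N>1/\delta$ and $t=\gamma N$. For $s\ge0$, write $s=i\gamma_0+\sigma=j\gamma+\tau$ with integers $i,j$, $0\le\sigma<\gamma_0$ and $0\le\tau<\gamma$. Set

$$a(s)=Vu^i,\quad a'(s)=Vz^j,\quad u(s)=u^i-\sigma a(s),\quad z(s)=z^j-\tau a'(s).$$

By (2.2), for almost every $s$,

$$\frac12\frac{d}{ds}\|u-z\|^2\le-\|a-a'\|^2+\langle a-a',\sigma a-\tau a'\rangle .$$

Let $f_1=\langle a-a',a\rangle$ and $f_2=\langle a-a',a'\rangle$. The right-hand side equals

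$$-(1-\tfrac\gamma2)\|a-a'\|^2+\tfrac{\gamma_0-\gamma}2f_1+(\sigma-\tfrac{\gamma_0}2)f_1-(\tau-\tfrac\gamma2)f_2 .$$

By Young's inequality, the first two terms add up to at most $\delta^2g^2/(8(2-\gamma))$.

For the last two terms, note that $a$ and $a'$ have at most $Ct$ jumps in $[0,t]$. By (2.4), the squares of these jumps sum to at most $Cg^2$. Hence $a$ and $a'$ have total variation at most $C\sqrt t\,g$. It follows that $f_1,f_2$ are bounded by $2g^2$ and have total variation at most $C\sqrt t\,g^2$. The primitives of $\sigma-\gamma_0/2$ and $\tau-\gamma/2$ that vanish at $0$ are bounded by $1/2$. Integration by parts gives

$$\|u(t)-z^N\|^2\le C(\delta^2t+1+\sqrt t)g^2\le C\delta^{1/2}Ng^2,$$

where the last step uses $\delta N>1$. Finally, for $l=\lceil t/\gamma_0\rceil$ we have $\|u^l-u(t)\|\le2g\le2\delta^{1/4}\sqrt N\,g$. □

## 4 Upper bounds on the speed-up

In this section, we turn the estimates of Section 3 into bounds on iteration counts. The idea is to start the competing run from a late iterate of the baseline run, where the residual is already small.

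**Theorem 4.1.** *Let $\gamma_0\in(0,2)$, $\gamma\in(0,2]\setminus\{\gamma_0\}$, $\delta=|\gamma-\gamma_0|$ and $0<\varepsilon\le1/4$. On every instance,*

$$N_{\gamma_0}(2\varepsilon)\le C\gamma\Big(1+\frac{\log(1/\varepsilon)}{\log(4/\delta)}\Big)N_\gamma(\varepsilon),\tag{4.1}$$

*where $C$ depends only on $\gamma_0$.*

*Proof.* We may assume that $N=N_\gamma(\varepsilon)$ is finite. We may also assume that some $z\in\mathcal B$ has $d(z)>2\varepsilon r$, since otherwise the left side is zero. For this $z$,

$$\varepsilon r\ge d(T_\gamma^Nz)\ge(1-\gamma N)d(z),$$

so $\gamma N\ge1/2$.

Let $u^k$ be a run with factor $\gamma_0$ and $u^0\in\mathcal B$. Since $u^{k+n}\in\mathcal B$, we have $d(T_\gamma^Nu^{k+n})\le\varepsilon r$. Apply Lemma 3.2 at $u^{k+n}$, and use (2.5) and the monotonicity of $d(u^k)$. With $l=\lceil2\gamma N/\gamma_0\rceil$, this gives

$$d(u^{k+n+l})\le\varepsilon r+C\delta^{1/4}\sqrt{\frac{\gamma N+1}{n}}\;d(u^k).$$

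Because $\gamma N\ge1/2$, we can choose $n$ with $n+l\le C\gamma N$ so that the coefficient of $d(u^k)$ is at most $\vartheta:=\frac14(\delta/4)^{1/4}\le\frac14$. Iterating the inequality yields

$$E_{\gamma_0}(j(n+l))\le\tfrac43\varepsilon+\vartheta^j .$$

The right-hand side is at most $2\varepsilon$ for $j=\lceil8\log(1/\varepsilon)/\log(4/\delta)\rceil$. □

**Theorem 4.2.** *Let $\gamma_0\in(0,2)$. On every instance the following hold.*

*(i) $N_{\gamma_0}(2\varepsilon)\le C\log(1/\varepsilon)\,N_*(\varepsilon)$ for $0<\varepsilon\le1/4$, where $C$ depends only on $\gamma_0$.*

*(ii) If $E_*(n)=O(n^{-a})$ for some $a>0$, then $E_{\gamma_0}(n)=O(n^{-a})$.*

*Proof.* Repeat the preceding argument with the best $N$ factors for the starting point $u^{k+n}$. Their sum is at most $2N$, and Lemma 3.1 replaces Lemma 3.2. For each $\vartheta>0$ we obtain an integer $D=D(\gamma_0,\vartheta)$ such that

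$$E_{\gamma_0}(k+DN)\le E_*(N)+\vartheta E_{\gamma_0}(k),\qquad k\ge0,\ N\ge1.\tag{4.2}$$

Part (i) is trivial if $N_*(\varepsilon)$ is $0$ or $\infty$. Otherwise, iterate (4.2) with $\vartheta=1/4$ and $N=N_*(\varepsilon)$.

For (ii), take $\vartheta=2^{-a-1}$, $N=2^j$ and $k=DN$. The numbers $x_j=2^{ja}E_{\gamma_0}(2^jD)$ satisfy $x_{j+1}\le O(1)+x_j/2$, so they are bounded. The claim follows because $E_{\gamma_0}$ is nonincreasing. □

Since $E_*\le E_\gamma$, part (ii) shows that a power rate for $E_\gamma$ holds either for all $\gamma\in(0,2)$ or for none.

For comparison, we record what happens when the iteration is affine. There the picture suggested by [5] is correct.

**Proposition 4.3.** *Let $F,G$ be convex quadratic functions and $\mathcal X,\mathcal Y$ affine subspaces.*

*(i) If $0<\gamma_0<\gamma\le2$, $0<\varepsilon<1$ and $N=N_\gamma(\varepsilon)<\infty$, then*

$$N_{\gamma_0}(2\varepsilon)\le\Big\lceil\frac{\gamma}{\gamma_0}\Big(N+\sqrt{2N\log(1/\varepsilon)}+2\log(1/\varepsilon)\Big)\Big\rceil .$$

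*(ii) If $1\le\gamma<2$, then $d(T_\gamma^nz)\le d(T_{2-\gamma}^nz)$ for all $z$ and $n$.*

*Proof.* The map $V$ is affine. After a translation by a point of $Z$, it is linear.

(i) Let $p=\gamma_0/\gamma$, and let $X$ be binomial with $n$ trials and success probability $p$. Since $T_{\gamma_0}=(1-p)I+pT_\gamma$, we have $T_{\gamma_0}^nz=\mathbb E\,T_\gamma^Xz$. Convexity of $d$ gives $E_{\gamma_0}(n)\le\varepsilon+\mathbb P(X<N)$. For the stated $n$, this probability is at most $\varepsilon$ by (2.8).

(ii) By (2.2),

$$\|T_\gamma z\|^2-\|T_{2-\gamma}z\|^2=-4(\gamma-1)\big(\langle Vz,z\rangle-\|Vz\|^2\big)\le0 .$$

The two maps commute, so we may replace the factors one at a time to get $\|T_\gamma^nz\|\le\|T_{2-\gamma}^nz\|$. Apply this to $z-z^*$ for each $z^*\in Z$. □

For feasibility problems with subspaces, equality holds in (ii); see [1].

**Remark 4.4.** The scalar problem $\min\{\kappa x^2/2\mid x=0\}$ with $\beta=1$ has $Vz=z/(1+\kappa)$. For $\gamma>1$ and $\kappa=\gamma-1$, one step solves it. So a logarithmic gain is easy to obtain when $N_\gamma$ is tiny. The real issue is whether this gain survives on slow problems, where Proposition 4.3(i) excludes it for quadratic programs.

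## 5 Sharpness

In this section, we construct slow problems on which the logarithmic gain occurs.

The map $R$ will be a damped shift with a nonlinear feedback into its last entry. The feedback is active only when the state is close to a mixture, in equal amplitudes, of a non-oscillating and an oscillating signal. For the factor $\gamma_0$ the two signals decay equally fast, and the feedback stays on forever. For other factors their amplitudes drift apart, and the feedback acts only in short bursts. Such bursts cannot switch it on again.

We use two classical ingredients: the approximate eigenvectors of a truncated shift [19], and Moreau's description of proximal maps [17].

### 5.1 The problem

Fix $\gamma_0\in(0,2)$ and a nonempty compact set $\Gamma\subset(0,2]$ with $\delta:=\operatorname{dist}(\gamma_0,\Gamma)>0$. Put $\alpha_0=\gamma_0/2$ and $\eta=10^{-6}\delta$. A number $K\ge2$, depending only on $\delta$, will be fixed in Lemma 5.1. Let $L$ be an integer that is sufficiently large in terms of $\gamma_0$ and $\Gamma$, and put

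$$\Delta=L/K,\qquad q=1-1/L .$$

**The two signals.** Let

$$w_1=e^{-2/\Delta},\qquad w_2=e^{-1/\Delta+\mathrm i\theta},\qquad\omega_j=qw_j,\qquad\mu_j(\alpha)=1-\alpha+\alpha\omega_j .$$

Choose $\theta\in(0,\pi)$ so that

$$|\mu_2(\alpha_0)|=\mu_1(\alpha_0).\tag{5.1}$$

This is possible by continuity. At $\theta=0$ the left side is larger. At $\theta=\pi$ it tends to $|1-2\alpha_0|<1$ as $L\to\infty$, while the right side tends to $1$.

Combine (5.1) with the identity

$$|1-\alpha+\alpha\omega|^2=1-\alpha+\alpha|\omega|^2-\alpha(1-\alpha)|1-\omega|^2 .$$

This gives

$$|\mu_2(\alpha)|^2-\mu_1(\alpha)^2=\frac{\alpha(\alpha-\alpha_0)}{1-\alpha_0}\big(|\omega_2|^2-\omega_1^2\big).$$

For large $L$ we have $|\omega_2|^2-\omega_1^2\ge1/\Delta$. Also $1-\omega_1\le(2K+1)/L\le2.5/\Delta$. Consequently,

$$\big||\mu_2(\alpha)|^2-\mu_1(\alpha)^2\big|\ge\frac{\alpha\delta}{2\Delta}\quad(2\alpha\in\Gamma),\qquad\mu_1(\alpha)\ge e^{-3\alpha/\Delta}\quad(0<\alpha\le1).\tag{5.2}$$

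Let $H=\mathbb R^L\times\mathbb C^L$, regarded as a real Euclidean space. An element $p=(\xi,\zeta)$ has entries $p_i=(\xi_i,\zeta_i)\in\mathbb R\times\mathbb C$ for $0\le i<L$. Let $S$ be the shift

$$S(p_0,\dots,p_{L-1})=(p_1,\dots,p_{L-1},0).$$

For a scalar or a pair $h$, let $h\mathbf e$ be the vector whose last entry is $h$ and whose other entries are zero.

Define the unit vectors $k_j=c_j(1,w_j,\dots,w_j^{L-1})$, where $c_j>0$, and put $\nu_j=qc_jw_j^L$. Summing geometric series gives $c_1^2\le5/\Delta$ and $c_2^2\le4/\Delta$. Hence

$$qSk_j+\nu_j\mathbf e=\omega_jk_j,\qquad\sqrt L\,|\nu_j|\le\nu:=2\sqrt K e^{-K},\qquad(k_1)_i^2\le\frac5\Delta e^{-4i/\Delta}.\tag{5.3}$$

For $p=(\xi,\zeta)$, set

$$\ell_1(p)=\sum_i\xi_i(k_1)_i,\qquad\ell_2(p)=\sum_i\zeta_i\overline{(k_2)_i},$$

$$p^\perp=p-(\ell_1k_1,\ell_2k_2),\qquad h_0(p)=(\nu_1\ell_1,\nu_2\ell_2).$$

**The feedback.** It will be confined to the cone

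$$\mathcal K=\{p\in H\mid\ell_1>0,\ \|p^\perp\|\le\eta\ell_1,\ \big||\ell_2|-\ell_1\big|\le\eta\ell_1\}.$$

On $\mathcal K$ we have $\|p\|\le\frac32\ell_1(p)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For $p\in H$ with $\ell_1(p)>0$ and $s\in\mathbb R\times\mathbb C$, let

$$Q(p,s)=\frac{\|p^\perp\|^2+\|s\|^2}{\ell_1^2}+\Big(\frac{|\ell_2|^2}{\ell_1^2}-1\Big)^2,\qquad\Phi(p,s)=\sqrt L\,\langle h_0(p),s\rangle\,\chi\big(Q(p,s)/\eta^2\big).$$

Set $\Phi=0$ where $\ell_1\le0$.

**Lemma 5.1.** *There is an absolute constant $C_1$ such that, for $K=C_1\log(4/\delta)$, we have $K\ge2$ and $\nu\le\eta/8$, and $\nabla\Phi$ is Lipschitz with constant $\eta/8$. Moreover, $\nabla\Phi(p,s)=0$ unless $p\in\mathcal K$ and $\|s\|\le\|p\|$.*

*Proof.* Where $Q\le\eta^2$, we have $p\in\mathcal K$, $\|s\|\le\eta\ell_1$ and $\ell_1\ge\frac12\|(p,s)\|$. Therefore $\Phi$ is smooth away from the origin. It is positively homogeneous of degree two, and the last assertion holds.

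The function $Q$ is built from $\ell_1^{-2}$ and quadratic forms of norm at most one. At unit vectors in the support of $\Phi$, its first two derivatives are thus bounded by an absolute constant. The bilinear form $\sqrt L\langle h_0(p),s\rangle$ has norm at most $\nu$. The product rule and homogeneity now give

$$\|\nabla^2\Phi\|\le C_0\nu\eta^{-4}$$

away from the origin, with an absolute constant $C_0\ge1$. Since $\nu\le2e^{-K/2}$, a sufficiently large $C_1$ makes this bound at most $\eta/8$. □

**Lemma 5.2.** *There is a problem (1.1) with $m=6L$, $G=0$, and $F$ strongly convex with Lipschitz gradient, such that for $\beta=1$ we have $Z=\{0\}$ and*

$$R(p,\hat p)=\big(qSp+h\mathbf e,\ qS^T\hat p+g\big),\qquad(p,\hat p)\in H\times H.\tag{5.4}$$

*Here $h$ and $g$ are positively homogeneous functions of $(p,\hat p)$ with the following properties.*

*(a) $\|h\|\le\eta\|p\|/(4\sqrt L)$ and $\|g\|\le\|p\|$. Both vanish if $p\notin\mathcal K$.*

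*(b) If $\hat p=0$, $p^\perp=0$ and $|\ell_2(p)|=\ell_1(p)>0$, then $h=h_0(p)$ and $g=0$.*

*Proof.* On $H\times H$, define

$$\psi(p,\hat p)=q\langle Sp,\hat p\rangle+L^{-1}\Phi(p,\sqrt L\,\hat p_{L-1}).$$

The last entry of $Sp$ is zero. Hence, wherever it exists, the second derivative of $\psi$ in a direction $(u,\hat u)$ is bounded in absolute value by

$$q\Big(\|u\|^2+\sum_{i<L-1}\|\hat u_i\|^2\Big)+\frac1{2L}\big(\|u\|^2+L\|\hat u_{L-1}\|^2\big)\le\Big(1-\frac1{2L}\Big)\|(u,\hat u)\|^2 .$$

Thus $\nabla\psi$ is a strict contraction, and $\nabla\psi(0)=0$.

The function $\varphi=\frac14\|\cdot\|^2+\frac12\psi$ is strongly convex, and its gradient is Lipschitz with a constant less than one. Therefore $F=\varphi^*-\frac12\|\cdot\|^2$ is finite and strongly convex with Lipschitz gradient. Moreover,

$$\operatorname{prox}_F=(\nabla\varphi^*)^{-1}=\nabla\varphi=\tfrac12(I+\nabla\psi).$$

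Consider the problem

$$\min\{F(x)\mid x-(y,y)=0,\ x\in H\times H,\ y\in H\}.$$

It has the saddle point $0$. Let $P$ be the projection onto $\{(y,y)\mid y\in H\}$. With $\beta=1$, Algorithm 1 gives

$$\tilde x=\operatorname{prox}_F(z),\qquad\tilde\lambda=z-\tilde x,\qquad-B\tilde y=P(2\tilde x-z).$$

It follows that $R=(2P-I)\nabla\psi$. This is a strict contraction, so $Z=\{0\}$.

The map $2P-I$ exchanges the two components. Hence (5.4) holds with

$$h=L^{-1/2}\nabla_s\Phi,\qquad g=L^{-1}\nabla_p\Phi,$$

both evaluated at $(p,\sqrt L\,\hat p_{L-1})$. Property (a) follows from Lemma 5.1, which gives $\|\nabla\Phi(p,s)\|\le\eta\|p\|/4$. For (b), note that $\Phi(\cdot,0)\equiv0$ and that $Q(p,0)=0$ at the given point. □

### 5.2 The effect of the relaxation factor

Let $\gamma=2\alpha\in\Gamma$, and let $(p^n,\hat p^n)$ be any run with factor $\gamma$. Write $h^n,g^n$ for the corresponding values of $h,g$, and put $W=(1-\alpha)I+\alpha qS$. By (5.4),

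$$p^{n+1}=Wp^n+\alpha h^n\mathbf e,\qquad\hat p^{n+1}=W^T\hat p^n+\alpha g^n.\tag{5.5}$$

Since $Sp$ is orthogonal to $h\mathbf e$, convexity of the squared norm gives

$$\|Wp+\alpha h\mathbf e\|^2\le\|p\|^2+\alpha\|h\|^2\qquad\text{for all }p,h.\tag{5.6}$$

The next lemma shows that visits to $\mathcal K$ come in short bursts. Put $\sigma=1/600$.

**Lemma 5.3.** *If $p^n,p^{n+j}\in\mathcal K$ and $0\le\alpha j\le\Delta$, then $\alpha j\le\sigma\Delta$.*

*Proof.* Write $\mu_1,\mu_2$ for $\mu_1(\alpha),\mu_2(\alpha)$, and put $\ell=\ell_1(p^n)$. Define the comparison sequence

$$\bar p^{\,i}=\big(\ell\mu_1^ik_1,\ \ell_2(p^n)\mu_2^ik_2\big).$$

By (5.3), it satisfies $\bar p^{\,i+1}=W\bar p^{\,i}+\alpha h_0(\bar p^{\,i})\mathbf e$. Also $\|p^n-\bar p^{\,0}\|\le\eta\ell$ and $\|\bar p^{\,i}\|\le2\ell$.

Let $0\le i\le j$, so that $\alpha i\le L$. By (5.6) and Lemma 5.2(a),

$$\|p^{n+i}\|\le e^{\eta^2/32}\|p^n\|\le2\ell .$$

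Together with $\nu\le\eta/8$, this gives $\|h^{n+i}-h_0(\bar p^{\,i})\|\le\eta\ell/\sqrt L$. Applying (5.6) to the difference of the two sequences, we obtain

$$\|p^{n+j}-\bar p^{\,j}\|^2\le\eta^2\ell^2+\alpha j\,\eta^2\ell^2/L\le2\eta^2\ell^2 .$$

Now use that both $p^n$ and $p^{n+j}$ lie in $\mathcal K$. Each of the four differences

$$\ell|\mu_2|^j-|\ell_2(p^n)||\mu_2|^j,\qquad|\ell_2(p^n)||\mu_2|^j-|\ell_2(p^{n+j})|,$$

$$|\ell_2(p^{n+j})|-\ell_1(p^{n+j}),\qquad\ell_1(p^{n+j})-\ell\mu_1^j$$

is at most $2\eta\ell$ in absolute value. Adding them yields $\big||\mu_2|^j-\mu_1^j\big|\le8\eta$.

By (5.2), $\mu_1^j\ge e^{-3}$. Hence $\big|(|\mu_2|/\mu_1)^j-1\big|\le161\eta$, and so

$$j\,\big|\log(|\mu_2|/\mu_1)\big|\le300\eta .$$

On the other hand, $|\mu_2|$ and $\mu_1$ lie in $(0,1]$, so (5.2) gives $\big|\log(|\mu_2|/\mu_1)\big|\ge\alpha\delta/(4\Delta)$. Therefore $\alpha j\le1200\eta\Delta/\delta\le\sigma\Delta$. □

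We can now prove the main result of this section. The maps $T_\gamma$ are positively homogeneous and $Z=\{0\}$, so $E_\gamma$ does not depend on the radius of $\mathcal B$.

**Theorem 5.4.** *Let $\gamma_0\in(0,2)$, and let $\Gamma\subset(0,2]$ be a nonempty compact set at distance $\delta>0$ from $\gamma_0$. There is $c=c(\gamma_0,\Gamma)>0$ such that, for all large $L$, the problem of Lemma 5.2 satisfies*

$$E_{\gamma_0}(n)\ge\exp\big(-2C_1\gamma_0\log(4/\delta)\,n/L\big),\qquad\forall n\ge0,\tag{5.7}$$

$$E_\gamma(n)\le e^{-cL},\qquad\forall\gamma\in\Gamma,\ n\ge10L/\gamma.\tag{5.8}$$

*Here $C_1$ is the absolute constant of Lemma 5.1.*

*Proof.* Start the run with factor $\gamma_0$ at $p=(k_1,k_2)$, $\hat p=0$. By (5.1), (5.3) and Lemma 5.2(b), induction gives

$$p^n=\big(\mu_1(\alpha_0)^nk_1,\ \mu_2(\alpha_0)^nk_2\big),\qquad\hat p^n=0 .$$

Hence $E_{\gamma_0}(n)\ge\mu_1(\alpha_0)^n$, and (5.7) follows from (5.2).

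For (5.8), let $\gamma=2\alpha\in\Gamma$ and consider any run that starts in the unit ball. It stays there, so $\|h^n\|\le1$. The binomial theorem gives

$$W^j=\sum_i\mathbb P(X_j=i)\,q^iS^i,\tag{5.9}$$

where $X_j$ is binomial with $j$ trials and success probability $\alpha$. Put $n_0=\lceil2L/\alpha\rceil$. Since $S^L=0$, (2.8) yields $\|W^{n_0}\|\le e^{-L/4}$. We proceed in three steps.

*Step 1. The state is concentrated near the positions of earlier bursts.* Let $n\ge n_0$. By (5.5),

$$p^n=W^{n_0}p^{n-n_0}+\alpha\sum_{j=0}^{n_0-1}W^j(h^{n-1-j}\mathbf e).$$

Only indices $j$ with $p^{n-1-j}\in\mathcal K$ contribute to the sum. Call $L-1-\alpha j$ a *center* for each such $j$. Let $I$ be the set of positions in $\{0,\dots,L-1\}$ within distance $\sigma\Delta$ of a center.

The vector $S^i(h\mathbf e)$ is supported at position $L-1-i$, or is zero. By (5.9) and (2.8), the part of $p^n$ outside $I$ has norm at most

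$$\varepsilon_L:=e^{-L/4}+2\alpha n_0\,e^{-2\sigma^2\Delta^2/n_0}.$$

Since $\Delta=L/K$ and $n_0\le3L/\alpha$, this quantity is exponentially small in $L$, uniformly for $\gamma\in\Gamma$.

*Step 2. Such a state lies in $\mathcal K$ only if it is exponentially small.* By Lemma 5.3, the centers in any interval of length $\Delta$ lie in a subinterval of length $\sigma\Delta$.

Consider a block $[l\Delta,(l+1)\Delta)$. The centers within distance $\sigma\Delta$ of it lie in an interval of length $2\Delta$, and hence in two intervals of length $\sigma\Delta$. So the block contains at most $6\sigma\Delta+2\le7\sigma\Delta$ elements of $I$. By (5.3),

$$\sum_{i\in I}(k_1)_i^2\le35\sigma\sum_{l\ge0}e^{-4l}\le\frac1{16}.$$

The Cauchy–Schwarz inequality and Step 1 give

$$\ell_1(p^n)\le\tfrac14\|p^n\|+\varepsilon_L .$$

If $p^n\in\mathcal K$, then $\ell_1(p^n)\ge\frac12\|p^n\|$, and therefore $\|p^n\|\le4\varepsilon_L$. In either case, Lemma 5.2(a) shows that

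$$\|h^n\|\le4\varepsilon_L,\qquad\|g^n\|\le4\varepsilon_L,\qquad\forall n\ge n_0 .$$

*Step 3. The shift empties the state.* Apply (5.5) from time $n_0$ to time $2n_0$. Since $\|W\|\le1$,

$$\|(p^{2n_0},\hat p^{2n_0})\|\le e^{-L/4}+8\alpha n_0\varepsilon_L\le e^{-cL}$$

for a suitable $c>0$ and all large $L$. As $2n_0\le10L/\gamma$ and $E_\gamma$ is nonincreasing, (5.8) follows. □

**Corollary 5.5.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma_0,\gamma,\delta,\varepsilon$ be as in Theorem 4.1, and let $N_0$ be arbitrary. Then there is an instance with $G=0$, $F$ strongly convex with Lipschitz gradient, and $N_0\le N_\gamma(\varepsilon)<\infty$, such that*

$$N_{\gamma_0}(2\varepsilon)\ge c_0\frac{\gamma}{\gamma_0}\Big(1+\frac{\log(1/\varepsilon)}{\log(4/\delta)}\Big)N_\gamma(\varepsilon).$$

*Proof.* Apply Theorem 5.4 with $\Gamma=\{\gamma\}$ and $L$ large. Since $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$, we get

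$$N_\gamma(\varepsilon)\le\lceil10L/\gamma\rceil,\qquad N_{\gamma_0}(2\varepsilon)\ge\frac{L\log(1/\varepsilon)}{4C_1\gamma_0\log(4/\delta)} .$$

By Theorem 4.1, $N_\gamma(\varepsilon)\to\infty$ as $L\to\infty$. This proves the claim when $\log(1/\varepsilon)\ge\log(4/\delta)$.

Otherwise, use the scalar problem of Remark 4.4 and let $\kappa\to\infty$. Both counts tend to infinity, and their ratio tends to

$$\frac{\gamma}{\gamma_0}\cdot\frac{\log(1/(2\varepsilon))}{\log(1/\varepsilon)}\ge\frac{\gamma}{2\gamma_0}.\qquad\square$$

For the problems of Lemma 5.2, homogeneity makes $E_\gamma$ submultiplicative. Thus the linear rate

$$\rho(\gamma)=\lim_{n\to\infty}E_\gamma(n)^{1/n}$$

exists. The same is true for direct sums of such problems.

**Corollary 5.6.** *Let $\Gamma_0\subset(0,2)$ be finite, and let $\Gamma\subset(0,2]$ be compact and disjoint from $\Gamma_0$, both nonempty. There are $\bar\rho<1$ and problems (1.1) of dimension $m\to\infty$, with $G=0$ and $F$ strongly convex with Lipschitz gradient, such that for $\beta=1$,*

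$$\rho(\gamma)\le\bar\rho\quad(\gamma\in\Gamma),\qquad\rho(\gamma)\ge1-O(1/m)\quad(\gamma\in\Gamma_0).$$

*Proof.* For $\Gamma_0=\{\gamma_0\}$, (5.7) gives the lower bound. By (5.8) and submultiplicativity, $\log\rho(\gamma)\le-cL/\lceil10L/\gamma\rceil$ on $\Gamma$, which is bounded away from zero uniformly in $L$.

In general, take the direct sum of the problems belonging to the elements of $\Gamma_0$, with a common $L$. The iteration acts blockwise, so $E_\gamma$ is the maximum of its values on the blocks. □

**Remark 5.7.** In the setting of Proposition 4.3, $\rho(\gamma)$ is the maximum of $|1-\gamma\mu|$ over the nonzero eigenvalues $\mu$ of the linear part of $V$. It is therefore convex in $\gamma$. By Corollary 5.6, for smooth strongly convex problems it can have any number of separated peaks. The choice $\Gamma_0=\{1.5\}$, $\Gamma=\{0.5\}$ also shows that Proposition 4.3(ii) fails by an unbounded margin outside the quadratic case.

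## 6 Conclusions

We have determined how much one relaxation factor can gain over another on a fixed separable convex program, in the worst case over a ball of starting points. The answer is sharp up to a constant depending on the baseline factor, with a factor two allowed in the accuracy. The $1/\gamma$ law observed in [5] is a true speed limit for over-relaxation on slow equality-constrained quadratic programs. For general convex programs the limit is larger by a factor of order $1+\log(1/\varepsilon)/\log(4/|\gamma-\gamma_0|)$. This is enough to make the linear rates of two nearby factors arbitrarily different, but not enough to change a power rate.

These statements concern the distance of the last iterate to the solution set. They do not compare runs from one prescribed starting point, or the ergodic gap studied in [5]. Our examples also have growing dimension, and the ratio $\log\rho(\gamma)/\log\rho(\gamma_0)$ grows at least linearly with it. We leave open whether this dependence on the dimension is optimal.
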